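# The Price of Not Knowing the Rank in Row Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a single ordering of the rows of a real matrix can serve all ranks. Every matrix has an ordering whose first $k$ rows give squared Frobenius error $O(f(k))$ times that of the best rank-$k$ approximation, for all $k$, if and only if $\sum_k k/f(k)$ converges. Thus the factor $k+1$, available when $k$ is known, becomes essentially $k^2$, and even $O(k^2\log k)$ is impossible. The lower bound applies to every pivoting rule and also holds against the best set of $k$ rows. For random orderings we give the corresponding criterion for every moment of order $q\ge1$; the critical exponent is $2-1/q$. The lower bounds concern exactly $k$ rows and use ill-conditioned matrices. We show that the extra loss is at most logarithmic in the rank and condition number, and at most a constant with $O(\sqrt{k\log k})$ additional rows. Our upper bounds are existence results.

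## 1 Introduction

Let $A$ be a real $m\times n$ matrix with best rank-$k$ approximation $A_k$. For a set $S$ of rows, let $\pi_{\mathrm{span}(S)}(A)$ be the result of projecting every row onto the span of $S$. Row subset selection compares the quantities

$$\mathrm{err}(S)=\|A-\pi_{\mathrm{span}(S)}(A)\|_F^2,\qquad \mathrm{opt}_k=\min_{|S|=k}\mathrm{err}(S),\qquad \tau_k=\|A-A_k\|_F^2 .$$

Clearly $\tau_k\le \mathrm{opt}_k$. A converse comes from *volume sampling*, which draws a set of rows with probability proportional to its Gram determinant.

**Theorem 1** ([6] for $s=k$, [9] in general)**.** *Let $k\le s\le \mathrm{rank}(A)$. If $S$ consists of $s$ rows drawn by volume sampling, then*

$$\mathsf E\,[\mathrm{err}(S)]\le \frac{s+1}{s+1-k}\,\tau_k .$$

For $s=k$ the factor $k+1$ is optimal [6] and can be attained in polynomial time [5]. Here $k$ is part of the input.

Deshpande and Vempala [7, Proposition 8] analyzed a procedure that needs $k$ only to know when to stop. It draws rows one at a time, in proportion to their squared distances from the current span. This produces one random ordering whose first $k$ rows have expected error at most $(k+1)!\,\tau_k$, for every $k$. Chen, Epperly, Tropp and Webber [2] lowered the factor to $2^k$, and Colbrook and Stepaniants [3, Theorem 4.1] showed that $2^k$ is sharp for this procedure. With additional rows it does much better [7, 2, 8].

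How far can the factor be lowered by a different choice of ordering? In particular, does every matrix have an ordering that is within $O(k)$ of optimal at every $k$? The question covers every pivot order for the QR factorization of $A^T$. It also covers every pivot order for the Cholesky factorization of $AA^T$, since $\mathrm{err}(S)$ is the trace of the Schur complement.

Related questions have positive answers. In metric $k$-median, one ordering is within a constant of optimal for all $k$ [11]. In Gaussian elimination, some row order has polynomial entry growth [12]. For our problem, the best earlier lower bound we know that covers all orderings is the single-rank bound $k+1$. Dereziński, Khanna and Mahoney [4] make $\mathrm{opt}_k/\tau_k$ large at several ranks of one matrix. Such examples make individual ranks hard, whereas we need a conflict between ranks.

### 1.1 Our Results

The main result is a matrix in which every row is a bad choice for some rank, whichever rows accompany it.

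**Theorem 2.** *Let $f:\mathbb N\to(0,\infty)$ satisfy $\sum_k k/f(k)=\infty$. There are an $n$ and an invertible $n\times n$ matrix $A$ with the following property. For every row $i$ there is a rank $1\le k<n$ such that every set $S$ of $k$ rows containing $i$ has*

$$\mathrm{err}(S)>f(k)\,\mathrm{opt}_k .$$

No monotonicity or regularity of $f$ is assumed. Applied to the first row of an ordering, the theorem shows that every ordering fails at some rank.

This lower bound is exact, and it also settles the question for random orderings. Write $S_k$ for the first $k$ rows of an ordering. For a random variable $X\ge0$, let $\|X\|_q=(\mathsf E X^q)^{1/q}$, and let $\|X\|_\infty$ be its essential supremum.

**Theorem 3.** *Let $1\le q\le\infty$, $1/q+1/q'=1$ and $f:\mathbb N\to(0,\infty)$. The following are equivalent.*

1. *There is a constant $C$ such that every matrix has a random ordering with $\|\mathrm{err}(S_k)\|_q\le Cf(k)\,\tau_k$ for all $k$.*
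2. *The same holds with $\mathrm{opt}_k$ in place of $\tau_k$.*
3. *The sequence $(k/f(k))_{k\ge1}$ belongs to $\ell^{q'}$.*

The case $q=\infty$ is the case of deterministic orderings. The table gives three cases, with $\eta>0$ any constant.

| Guarantee at every rank | Achievable factor | Impossible factor |
|---|---|---|
| expectation | $O(k)$ | $o(k)$ |
| root mean square | $O(k^{3/2}\log^{1/2+\eta}(k+1))$ | $O(k^{3/2}\log^{1/2}(k+1))$ |
| deterministic | $O(k^2\log^{1+\eta}(k+1))$ | $O(k^2\log(k+1))$ |

The sufficiency of condition 3 follows quickly from Theorem 1 and a theorem of Borcea, Brändén and Liggett [1]. Our contribution is its necessity. We also show that the tail bound from Markov's inequality cannot be improved in order (Corollary 15), and that a bounded number of row exchanges does not help (Corollary 16).

The matrix in Theorem 2 can be very large if the series diverges slowly. A second construction gives a bound in terms of the dimension.

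**Theorem 4.** *There is a constant $c>0$ such that for every $n\ge4$, some invertible $n\times n$ matrix with condition number $n^{O(n)}$ has the following property. Every ordering has a rank $1\le k<n$ with*

$$\mathrm{err}(S_k)\ge c\,\frac{n^2}{\log^2 n}\,\mathrm{opt}_k .$$

This is optimal up to the factor $\log^2 n$, and a nearly exponential condition number is necessary (Corollary 12).

Finally, a sublinear number of extra rows lets one ordering match Theorem 1 up to a constant.

**Theorem 5.** *There is a constant $C$ such that every matrix has an ordering with*

$$\|A-\pi_{\mathrm{span}(S_{k+p}),k}(A)\|_F^2\le\Big(3+\frac{4k}{p}\Big)\tau_k$$

*for all integers $k\ge1$ and $p\ge C\sqrt{k\log(k+1)}$.*

**Notation.** Logarithms are to base 2, $\mathbb N=\{1,2,\dots\}$, and $r=\mathrm{rank}(A)$. We identify rows with their indices and write $A_S$ for the submatrix with rows $S$. If $k>m$, then $S_k$ is the set of all rows. As in [7], $\pi_{\mathrm{span}(S),k}(A)$ is a closest matrix to $A$ among those of rank at most $k$ with rows in $\mathrm{span}(S)$. A column vector *vanishes on* $S$ if its entries indexed by $S$ are zero.

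## 2 Techniques

The upper bounds use volume sampling at all sizes together. The lower bounds use matrices whose columns have widely separated scales.

### 2.1 Volume Sampling at All Sizes

Put $d(S)=\det(A_SA_S^T)$, with $d(\emptyset)=1$, and $Z_s=\sum_{|S|=s}d(S)$. For $0\le s\le r$, volume sampling is the distribution $\mu_s(S)=d(S)/Z_s$. Let $v_s$ be the expectation of $\mathrm{err}(S)$ under $\mu_s$, and set $v_s=0$ for $s>r$.

If $B=A-\pi_{\mathrm{span}(S)}(A)$ and $R$ is disjoint from $S$, Gram–Schmidt orthogonalization gives

$$d(S\cup R)=d(S)\det(B_RB_R^T).\tag{1}$$

The following lemma is standard; see [6, 9].

**Lemma 6.** *For $0\le s\le r$ we have $v_s=(s+1)Z_{s+1}/Z_s$. The sequence $v_s$ is nonincreasing.*

*Proof.* Sum (1) over all $S$ of size $s$ and all single rows $R$ outside $S$. Each set of size $s+1$ appears $s+1$ times, which gives the formula. The number $Z_s$ is the $s$-th elementary symmetric polynomial in the eigenvalues of $AA^T$. Newton's inequalities therefore give $sZ_s^2\ge(s+1)Z_{s-1}Z_{s+1}$, that is, $v_{s-1}\ge v_s$. ∎

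The measure on all subsets of rows that is proportional to $d(S)$ is determinantal, with kernel $AA^T(I+AA^T)^{-1}$. Hence it is strongly Rayleigh, and the next result applies to its conditionings $\mu_s$.

**Theorem 7** ([1, Proposition 3.5 and Theorem 4.19])**.** *For $1\le s\le r$, and every family $\mathcal F$ of row sets that is closed under taking supersets, $\mu_{s-1}(\mathcal F)\le\mu_s(\mathcal F)$.*

**Corollary 8.** *There is a random chain $X_0\subset X_1\subset\dots\subset X_r$ in which each $X_s$ has distribution $\mu_s$.*

*Proof.* By Strassen's theorem [13], the domination in Theorem 7 is equivalent to a coupling of $\mu_{s-1}$ and $\mu_s$ in which the first set is contained in the second. Use these couplings as the transitions of a Markov chain. ∎

### 2.2 Graded Matrices

Geometric scaling is a familiar source of bad examples for particular pivoting rules [10, 3]. It turns row selection into interpolation.

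Let $U$ be an invertible $n\times n$ matrix with columns $u_1,\dots,u_n$, and put $V_k=\mathrm{span}(u_1,\dots,u_k)$. For $0<\delta<1$ let

$$A=U\,\mathrm{diag}(1,\delta,\dots,\delta^{n-1}).\tag{2}$$

Let $S$ be a set of $k$ rows, where $1\le k<n$.

**Lemma 9.** *If $w=Ux$ is a nonzero vector in $V_{k+1}$ that vanishes on $S$, then*

$$\mathrm{err}(S)\ge\frac{\delta^{2k}\,\|w\|^2}{x_{k+1}^2+\delta^2\|x\|^2}.$$

*Proof.* Put $y_j=\delta^{1-j}x_j$, so that $Ay=w$. Since $w$ vanishes on $S$, the vector $y$ is orthogonal to $\mathrm{span}(S)$. Thus $(A-\pi_{\mathrm{span}(S)}(A))y=w$, and $\mathrm{err}(S)\ge\|w\|^2/\|y\|^2$. Since $x_j=0$ for $j>k+1$, we have $\|y\|^2\le\delta^{-2k}(x_{k+1}^2+\delta^2\|x\|^2)$. ∎

We call such a vector $w$ a *$t$-certificate against $S$* if $\|w\|^2\ge t\,x_{k+1}^2$. This includes the case $x_{k+1}=0$. For fixed $U$, a $t$-certificate implies

$$\liminf_{\delta\to0}\ \delta^{-2k}\,\mathrm{err}(S)\ge t.\tag{3}$$

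**Lemma 10.** *Suppose no nonzero vector of $V_k$ vanishes on $S$. For $j>k$, let $w_j$ be the unique vector in $u_j+V_k$ that vanishes on $S$. Then*

$$\mathrm{err}(S)\le\sum_{j>k}\delta^{2j-2}\|w_j\|^2 .$$

*Proof.* Let $U'$ consist of the first $k$ columns of $U$. By assumption $U'_S$ is invertible. The matrix $\hat A=U'(U'_S)^{-1}A_S$ has its rows in $\mathrm{span}(S)$. The $j$-th column of $A-\hat A$ is zero for $j\le k$ and equals $\delta^{j-1}w_j$ for $j>k$. ∎

## 3 One ordering for all ranks

In this section we prove the upper bounds, first for exactly $k$ rows and then with extra rows.

### 3.1 Exactly $k$ rows

Call an ordering *admissible* if its first $r$ rows are linearly independent. Then $\mathrm{err}(S_k)=0$ for $k\ge r$, so we may assume $r\ge2$. For $1\le k<r$ put $\rho_k=\mathrm{err}(S_k)/\tau_k$.

**Proposition 11.** *For any $\lambda_1,\dots,\lambda_{r-1}\ge0$, some admissible ordering has $\sum_k\lambda_k\rho_k\le\sum_k\lambda_k(k+1)$.*

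*Proof.* Extend the chain of Corollary 8 to an ordering. It is admissible, and $\mathsf E\rho_k\le k+1$ by Theorem 1. Some outcome of the weighted sum is at most its expectation. ∎

*Proof of $3\Rightarrow1\Rightarrow2$ in Theorem 3.* The second implication follows from $\tau_k\le\mathrm{opt}_k$. For the first, let $C$ be the $\ell^{q'}$ norm of $((k+1)/f(k))_{k\ge1}$, which is finite. If $q=\infty$, apply Proposition 11 with $\lambda_k=1/f(k)$.

Let $q<\infty$, and let $\alpha$ be any probability vector on $\{1,\dots,r-1\}$. Proposition 11 with $\lambda_k=\alpha_k^{1/q}/f(k)$, followed by Hölder's inequality, gives an admissible ordering with

$$\Big(\sum_k\alpha_k\Big(\frac{\rho_k}{f(k)}\Big)^q\Big)^{1/q}\le\sum_k\alpha_k^{1/q}\frac{\rho_k}{f(k)}\le\sum_k\alpha_k^{1/q}\,\frac{k+1}{f(k)}\le C .$$

Consider the finite zero-sum game in which one player picks an admissible ordering, the other picks $k$, and the first pays $(\rho_k/f(k))^q$. We have shown that its value is at most $C^q$. By the minimax theorem, a single distribution on admissible orderings has $\mathsf E(\rho_k/f(k))^q\le C^q$ for every $k$. ∎

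**Corollary 12.** *Let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $A$.*

*(a) Some ordering has $\mathrm{err}(S_k)\le\frac12r(r+1)\,\tau_k$ for all $k$.*

*(b) Some ordering has $\mathrm{err}(S_k)\le2(1+\log(r\kappa^2))(k+1)\,\tau_k$ for all $k$.*

*Proof.* For (a), take all $\lambda_k=1$.

For (b), group the ranks $1\le k<r$ by the value of $\lfloor\log(\tau_k/\tau_{r-1})\rfloor$. There are $L\le1+\log(r\kappa^2)$ groups. Take $\lambda_j=1/(j+1)$ if $j$ is the least rank in its group, and $\lambda_j=0$ otherwise. If $j$ is the least rank in the group of $k$, then

$$\mathrm{err}(S_k)\le\mathrm{err}(S_j)\le L(j+1)\tau_j\le2L(k+1)\tau_k.\qquad∎$$

### 3.2 Extra rows

A bad volume sample can usually be repaired by adding a few rows.

**Lemma 13.** *Let $S$ have distribution $\mu_s$, and let $b\ge1$ be an integer. With probability at least $1-2^{-b}$, there is a set $R$ of fewer than $b$ rows with $\mathrm{err}(S\cup R)\le2v_s$.*

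*Proof.* Let $\gamma(S)=\min_{|R|<b}\mathrm{err}(S\cup R)$ and $B=A-\pi_{\mathrm{span}(S)}(A)$. Write $Z_j(B)$ and $v_j(B)$ for the quantities of Section 2.1 computed for $B$. We claim that

$$\gamma(S)^b\le b!\,Z_b(B).$$

If $\mathrm{rank}(B)<b$, then $\gamma(S)=0$. Otherwise, Lemma 6 gives $b!\,Z_b(B)=v_0(B)\cdots v_{b-1}(B)$. Each factor is an average of $\mathrm{err}(S\cup R)$ over sets $R$ of fewer than $b$ rows, so it is at least $\gamma(S)$. This proves the claim.

Summing (1) gives $\mathsf E\,Z_b(B)=\binom{s+b}{b}Z_{s+b}/Z_s$. Therefore

$$\mathsf E\,[\gamma(S)^b]\le\frac{(s+b)!\,Z_{s+b}}{s!\,Z_s}=v_sv_{s+1}\cdots v_{s+b-1}\le v_s^b .$$

Markov's inequality finishes the proof. ∎

*Proof of Theorem 5.* For $j\ge1$ put

$$b_j=\lceil2\log(j+1)\rceil,\qquad M_j=b_1+\dots+b_j,\qquad s_j=M_1+\dots+M_j,$$

and let $s_0=0$. Then $M_j=\Theta(j\log(j+1))$, $s_j=\Theta(j^2\log(j+1))$ and $\sum_j2^{-b_j}<1$.

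Take the chain of Corollary 8, with $X_s=X_r$ for $s>r$. By Lemma 13 and a union bound, some outcome admits sets $R_j$ with $|R_j|<b_j$ and $\mathrm{err}(X_{s_j}\cup R_j)\le2v_{s_j}$ for all $j$. The sets $T_j=X_{s_j}\cup R_1\cup\dots\cup R_j$ are nested. Order the rows so that each $T_j$ is a prefix.

Given $s\ge1$, take the least $j$ with $s_j\ge s$. Then $\mathrm{err}(T_j)\le2v_s$. Since $s>s_{j-1}$,

$$|T_j|\le s_j+M_j\le s+2M_j\le s+c_0\sqrt{s\log(s+1)}$$

for an absolute constant $c_0$.

Now let $s=k+\lfloor p/2\rfloor$. If $C$ is large enough, then $c_0\sqrt{s\log(s+1)}\le p/2$. To see this, use $s\le2k$ when $p\le k$, and use $s\le2p$ and $p\ge C$ when $p>k$. Thus $T_j\subseteq S_{k+p}$, and Theorem 1 gives

$$\mathrm{err}(S_{k+p})\le2v_s\le2(1+2k/p)\,\tau_k .$$

Finally, for any $S$ the matrix $\pi_{\mathrm{span}(S)}(A_k)$ has rank at most $k$ and rows in $\mathrm{span}(S)$. By Pythagoras' theorem, its squared distance from $A$ is at most $\mathrm{err}(S)+\tau_k$. ∎

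## 4 Lower bounds for every ordering

We first prove Theorem 2, then derive its consequences, and then give the example for Theorem 4.

### 4.1 Every row is bad for some rank

The construction has two kinds of rows, *probes* and *cells*. The first column gives probe $k$ a squared weight $p_k$. Column $k+1$ perturbs that probe alone, so holding it at rank $k$ is penalized in proportion to $1/p_k$.

The cells multiply this penalty by $\Omega(k)$. At rank $k$ they form $\Omega(k)$ groups, and the probe acts as their average. If a set holds the probe in place of one group, the whole perturbation of the average falls on that group. The same effect underlies the tightness of the factor $k+1$ in [6]. Here we keep subdividing the groups, so that one collection of cells amplifies all the probes.

A penalty of $f(k)$ then allows $p_k$ to be of order $k/f(k)$. If these weights have a divergent sum, the probes eventually outweigh the cells, and every cell becomes a bad choice at rank 1.

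**Proposition 14.** *Let $g:\mathbb N\to(0,\infty)$ satisfy $\sum_kk/g(k)=\infty$. For some $n\ge3$ there is an invertible $n\times n$ matrix $U$, with $\|u_j\|=1$ for $j\ge2$, such that:*

*(a) For each $1\le k<n$ there is a set of $k$ rows on which $u_{k+1}$ vanishes but no nonzero vector of $V_k$ vanishes.*

*(b) Each row $i$ has a rank $1\le k(i)<n$ such that there is a $g(k(i))$-certificate against every set of $k(i)$ rows containing $i$.*

*Proof.* **Parameters.** Put $p_k=k/(4g(k))$. The sum of the $p_k$ diverges over the even integers or over the odd integers. Hence there is a finite set $Q\subset\{2,3,\dots\}$, all of whose elements have the same parity, with

$$\sum_{l\in Q}p_l\ge g(1).\tag{4}$$

Let $K=\max Q$ and $n=K+1$. Call the elements of $\{1,\dots,K\}\setminus Q$ *splitting ranks*. For $1\le k\le n$, let $h_k$ be one plus the number of splitting ranks less than $k$. Since $1\notin Q$ and $Q$ contains no two consecutive integers, $h_k\ge k/2$.

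Define partitions $\mathcal C_1,\dots,\mathcal C_n$ of $[0,1)$ as follows. Start with $\mathcal C_1=\{[0,1)\}$. If $k\in Q$, let $\mathcal C_{k+1}=\mathcal C_k$. If $k$ is a splitting rank, obtain $\mathcal C_{k+1}$ by halving a longest interval $J_k$ of $\mathcal C_k$. Then $\mathcal C_k$ has $h_k$ intervals, whose lengths are within a factor 2 of each other. So

$$|I|\le2/h_k\le4/k\qquad\text{for all }I\in\mathcal C_k.\tag{5}$$

**The matrix.** There is one *cell row* for each interval of $\mathcal C_n$ and one *probe row* for each $l\in Q$. This makes $h_n+|Q|=n$ rows.

We write a column vector as a pair $(\phi,z)$, where $\phi:[0,1)\to\mathbb R$ is constant on the intervals of $\mathcal C_n$ and $z\in\mathbb R^Q$. Its entry in cell row $I$ is $\sqrt{|I|}$ times the value of $\phi$ on $I$. Its entry in probe row $l$ is $z_l$. Thus $\|(\phi,z)\|^2=\int\phi^2+\|z\|^2$.

Let $\psi_J$ be the Haar function equal to $|J|^{-1/2}$ on the left half of $J$, to $-|J|^{-1/2}$ on the right half, and to zero elsewhere. Let $e_l$ be the coordinate vectors of $\mathbb R^Q$. The columns of $U$ are

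$$u_1=\big(1,(\sqrt{p_l})_{l\in Q}\big),\qquad u_{k+1}=\begin{cases}(0,e_k)&\text{if }k\in Q,\\(\psi_{J_k},0)&\text{if }k\text{ is a splitting rank.}\end{cases}$$

If $Ux=(\phi,z)$, then

$$\int\phi=x_1,\qquad z_l=\sqrt{p_l}\,x_1+x_{l+1}\quad(l\in Q).\tag{6}$$

The constant function and the Haar functions of the splitting ranks below $k$ span the step functions on $\mathcal C_k$. Hence

$$V_k=\Big\{(\phi,z):\ \phi\text{ is constant on each interval of }\mathcal C_k,\ \ z_l=\sqrt{p_l}\int\phi\ \text{ for all }l\in Q,\ l\ge k\Big\}.\tag{7}$$

In particular $V_n=\mathbb R^n$, so $U$ is invertible.

**Proof of (a).** Let $k<K$. Put $J=J_k$ if $k$ is a splitting rank, and otherwise let $J$ be any interval of $\mathcal C_k$. Let $S$ consist of the probes $l<k$, the probe $K$, and one cell row inside each interval of $\mathcal C_k$ other than $J$. Then $|S|=k$, and $u_{k+1}$ vanishes on $S$.

Suppose $(\phi,z)\in V_k$ vanishes on $S$. The cell rows force $\phi=0$ outside $J$, and probe $K$ forces $\int\phi=0$. So $\phi=0$. Then $z_l=0$ for $l\ge k$ by (7), and for $l<k$ because those probes are in $S$.

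For $k=K$, take all rows except probe $K$. The vectors vanishing on this set are the multiples of $u_n$, which is not in $V_K$.

**Proof of (b) for a cell row $I$.** Take rank 1. We have $u_2=(\psi_{[0,1)},0)$. Let $\sigma=\pm1$ be the value of this Haar function on $I$. The vector $w=u_2-\sigma u_1$ vanishes on row $I$ and has $x_2=1$. Its probe entries give $\|w\|^2\ge\sum_lp_l\ge g(1)$, by (4).

**Proof of (b) for the probe row $k\in Q$.** Take rank $k$, and let $S$ be a set of $k$ rows containing this probe. Recall that $\mathcal C_{k+1}=\mathcal C_k$. There are two cases.

First suppose that $S$ contains a probe $l>k$, or that it contains a cell row inside every interval of $\mathcal C_k$. Since $\dim V_{k+1}>|S|$, some nonzero $w=Ux=(\phi,z)\in V_{k+1}$ vanishes on $S$. Either assumption forces $x_1=0$, by (6) and (7). Since $z_k=0$, (6) then gives $x_{k+1}=0$. So $w$ is a $g(k)$-certificate.

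Otherwise, $S$ contains no probe $l>k$, and some $I\in\mathcal C_k$ contains no cell row of $S$. Define $w=(\phi,z)$ by

$$\phi=\frac{\mathbf 1_I}{|I|},\qquad z_l=\begin{cases}0&\text{if }l\le k,\\ \sqrt{p_l}&\text{if }l>k.\end{cases}$$

This vector vanishes on $S$, and it lies in $V_{k+1}$ by (7). By (6), $x_1=1$ and $x_{k+1}=-\sqrt{p_k}$. Using (5),

$$\|w\|^2\ge\frac1{|I|}\ge\frac k4=g(k)\,p_k=g(k)\,x_{k+1}^2.\qquad∎$$

*Proof of Theorem 2.* Take $U$ from Proposition 14 with $g=2f$, and define $A$ by (2). For the set in (a), Lemma 10 applies with $w_{k+1}=u_{k+1}$. Hence, as $\delta\to0$ with $U$ fixed,

$$\mathrm{opt}_k\le\delta^{2k}(1+O(\delta^2)).\tag{8}$$

If $S$ contains $i$ and has $k=k(i)$ rows, then (b) and (3) give $\liminf_{\delta\to0}\delta^{-2k}\mathrm{err}(S)\ge2f(k)$. There are finitely many pairs $(i,S)$, so one sufficiently small $\delta$ works for all of them. ∎

### 4.2 Random orderings and exchanges

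*Proof of $2\Rightarrow3$ in Theorem 3.* Suppose statement 2 holds with constant $C$, but $(k/f(k))\notin\ell^{q'}$. If $q=\infty$, this contradicts Theorem 2 applied to $Cf$.

Let $q<\infty$. By the converse of Hölder's inequality, there is a positive sequence $\beta\in\ell^q$ with $\sum_k\beta_k\,k/f(k)=\infty$. Scale it so that $\sum_k(C\beta_k)^q<1$. Take the matrix of Theorem 2 for the function $F(k)=f(k)/\beta_k$. By Markov's inequality, its random ordering satisfies

$$\sum_{k<n}\Pr\big[\mathrm{err}(S_k)>F(k)\,\mathrm{opt}_k\big]\le\sum_k(C\beta_k)^q<1 .$$

But one of these events occurs for every ordering, a contradiction. ∎

When $k$ is known, repeated sampling reduces the failure probability without changing the approximation factor. The next corollary shows that nothing similar is possible for a single ordering.

**Corollary 15.** *Suppose every matrix has a random ordering with $\Pr[\mathrm{err}(S_k)>tk\,\mathrm{opt}_k]\le\varphi(t)$ for all $k$ and all $t\ge1$, where $\varphi$ does not depend on the matrix. Then $\liminf_{t\to\infty}t\,\varphi(t)>0$.*

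*Proof.* Otherwise choose $t_1,t_2,\dots\ge1$ with $t_j\varphi(t_j)\le2^{-j-2}$. Let $f(k)/k$ run through $t_1,t_2,\dots$, with $t_j$ repeated $\lceil t_j\rceil$ times. Then $\sum_kk/f(k)=\infty$, while $\sum_k\varphi(f(k)/k)\le1/2$. A union bound contradicts Theorem 2. ∎

The lower bound also survives if we may discard chosen rows a bounded number of times.

**Corollary 16.** *Let $\sum_kk/f(k)=\infty$ and $R\in\mathbb N$. There is an invertible matrix, of some order $n$, with the following property. If $T_1,\dots,T_{n-1}$ are row sets with $|T_k|=k$ and $\mathrm{err}(T_k)\le f(k)\,\mathrm{opt}_k$, then $T_k\not\subseteq T_{k+1}$ for at least $R$ values of $k$.*

*Proof.* Build a block-diagonal $U$ with $R$ blocks, one after another. If the earlier blocks have $N$ rows in total, take the next block from Proposition 14 with $g(k)=2f(N+k)$. The required series diverges because $k\ge(N+k)/(N+1)$. Define $A$ by (2).

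Fix a block, with offset $N$ and order $n'$, and let $1\le k<n'$. The $N$ earlier rows together with the set in Proposition 14(a) give (8) at rank $N+k$. So by (3), once $\delta$ is small enough, there can be no $g(k)$-certificate against $T_{N+k}$. This has three consequences.

* $T_{N+k}$ contains all $N$ earlier rows. Otherwise the coordinate vector of a missing row, which lies in $V_N$, is a certificate.
* $T_{N+1}$ contains a row $i$ of the block. Otherwise $u_{N+1}$ is a certificate.
* $T_{N+k(i)}$ does not contain $i$. Otherwise extend its rows in the block to a set of $k(i)$ rows of the block, and pad the certificate from Proposition 14(b) with zeros.

So a row is discarded within the range of ranks belonging to each block. ∎

### 4.3 An example in every dimension

In this example each row is a multiple of the sum of the earlier rows, plus a small step in a new direction:

$$a_1=e_1^T,\qquad a_{k+1}=\theta\,(a_1+\dots+a_k)+\delta^ke_{k+1}^T ,$$

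where $e_1,\dots,e_n$ is now the standard basis of $\mathbb R^n$. This has the form (2), where $U^{-1}$ is lower triangular with ones on the diagonal and $-\theta$ everywhere below it. Up to transposition, $U^{-1}$ is the unit triangular factor of Kahan's matrix [10].

*Proof of Theorem 4.* Let $\theta\in(0,1)$ solve $\theta^2(1+\theta)^{n-3}=1$. Taking logarithms shows that $\theta=\Theta((\log n)/n)$. Put $G=4/\theta^2$ and $\delta=\theta/(3G)$, and note that $(1+\theta)^{n-1}\le G$.

For $w=Ux$ we have

$$x_l=w_l-\theta\sum_{i<l}w_i,\tag{9}$$

where in (9) subscripts denote entries. The column $u_j$ has entry 1 in row $j$ and entry $\theta(1+\theta)^{i-j-1}$ in each row $i>j$. Its entries sum to $(1+\theta)^{n-j}$, so $\|u_j\|\le G$. Also $\|U^{-1}\|_2\le1+(n-1)\theta\le G$. The condition number of $A$ is therefore at most $\sqrt n\,G^2\delta^{1-n}=n^{O(n)}$.

**Every row is bad.** We give a $\theta^{-2}$-certificate against $\{1\}$, and against every set $S$ of $k$ rows that contains row $k+1$.

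* For $\{1\}$, take $w=u_2$. It has $x_2=1$, and its last entry is $\theta(1+\theta)^{n-3}=1/\theta$.
* If $S$ omits two rows $j,j'\le k$, take $w=e_j-e_{j'}$. By (9), $x_l=0$ for all $l>k$.
* Otherwise $S=\{1,\dots,k+1\}\setminus\{j\}$ for some $j\le k$. Take the vector $w\in V_{k+1}$ whose first $k+1$ entries agree with $e_j$. Then $x_{k+1}=-\theta$ and $\|w\|\ge1$.

In each case $\delta\|x\|\le\delta G\|w\|=\theta\|w\|/3$. Applying Lemma 9 according to the first row of the ordering, we find that every ordering has a rank $1\le k<n$ with

$$\mathrm{err}(S_k)\ge0.9\,\delta^{2k}/\theta^2.\tag{10}$$

**Every rank has a good set.** For $k=n-1$, Lemma 10 with $S=\{1,\dots,n-1\}$ gives $\mathrm{opt}_k\le\delta^{2k}$.

For $k\le n-2$, take $S=\{2,\dots,k\}\cup\{k+2\}$. By (9), the vectors of $V_k$ that vanish on $\{2,\dots,k\}$ are the multiples of $y=e_1+u_k-e_k$. We have $\|y\|\le G$ and $y_{k+2}=\theta(1+\theta)\ne0$. So Lemma 10 applies, with the vectors

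$$w_{k+1}=\frac{e_{k+1}-e_1}{1+\theta},\qquad w_{k+2}=u_{k+2}-\frac{y}{\theta(1+\theta)},\qquad w_j=u_j\quad(j>k+2).$$

The first has squared norm at most 2, and the others have norm at most $2G/\theta$. Hence

$$\mathrm{opt}_k\le\delta^{2k}\Big(2+\frac{4G^2}{\theta^2}\cdot\frac{\delta^2}{1-\delta^2}\Big)\le3\,\delta^{2k}.$$

Together with (10), this gives a ratio of at least $0.3/\theta^2=\Omega(n^2/\log^2n)$. ∎

## 5 Discussion

Theorem 3 determines, up to constants, which dimension-free guarantees one ordering can give with exactly $k$ rows. Our constructions give no lower bound once a single extra row is allowed, while Theorem 5 needs about $\sqrt{k\log k}$ of them. Is there a constant $p$ such that every matrix has an ordering with $\mathrm{err}(S_{k+p})=O(k)\,\tau_k$ for all $k$?

For $n\times n$ matrices, the best factor that holds uniformly over all ranks lies between $\Omega(n^2/\log^2n)$ and $O(n^2)$. We do not know whether the logarithms are necessary.
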